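# Learning about the Parameter of a General Statistical Model

Claude

*Autonomous unpublished manuscript*

Vovk showed that a computable estimator splits a Bernoulli sample into information about the parameter and noise, to within a constant number of bits of Kolmogorov complexity. He asked what remains of this in larger models. We show that the number of bits that resist separation is of the order of the sample size times the minimax squared Hellinger error. The lower bound holds in every i.i.d. model, and a computable estimator attains it whenever Kullback–Leibler divergence is comparable to squared Hellinger distance. Such a model therefore admits separation to within a constant if and only if its doubling dimension is finite. When likelihood ratios are bounded we prove more. At some parameter value the sample carries information of this order, and yet nothing extracted from it contains more than a constant times as much information as noise. For these models the same quantity measures how closely an algorithm can approach the ideal minimum description length.

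## 1. MAIN RESULTS

A sample $x$ of size $n$ is drawn from an unknown member $\theta$ of a known family of distributions. Some bits of $x$ tell us about $\theta$, and the rest are accidents of sampling. Vovk [22] proved that in the Bernoulli model a suitably rounded frequency of ones keeps the former and drops the latter. He doubted that richer models allow this, and proposed to determine how much information survives in them when the noise is removed [22, Section 3]. We therefore ask:

*In which models can information about the parameter be separated from noise, and how badly does separation fail in the others?*

We begin with finite objects and pass to infinite models at the end of this section. An *experiment* is a pair $(n,\Theta)$, where $n\ge1$ and $\Theta$ is a nonempty finite set of rational-valued probability distributions on a finite alphabet $X$. The sample $x\in X^n$ has distribution $P_\theta:=\theta^n$. We write $K$ for prefix complexity. *The experiment is an implicit condition in every complexity and an implicit input of every algorithm.* A *point estimator* is a map $X^n\to\Theta$. The logarithm $\log$ is binary.

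Fix a rational $\delta\in(0,1/8]$ and an integer $B\ge2$. Constants may depend on $\delta$, $B$ and the universal machine, but not on the experiment, the parameter or the data. We write $f\le^+g$ for $f\le g+C$, and $f\lesssim g$ for $f\le C(g+1)$.

The information in $x$ about $\theta$, and what is left of it once a string $z$ is known, are

$$I(\theta:x):=K(x)-K(x\mid\theta),\qquad I(\theta:x\mid z):=K(x\mid z)-K(x\mid\theta,z).$$

The *defect* of $z$ as a summary of the sample is

$$\Delta(z):=K(z\mid x)+K(z\mid\theta)+I(\theta:x\mid z).$$

The first term is the help needed to obtain $z$ from the data; it is bounded for a computable statistic. The second is the *noise* kept in $z$, and the third is the *information lost*. So $z$ contains all the useful information and nothing else exactly when $\Delta(z)$ is small. Let $\sigma_\delta$ be the least integer $s\ge0$ such that

$$P_\theta\{\min\nolimits_z\Delta(z)\le s\}\ge1-\delta\qquad\text{for all }\theta\in\Theta .$$

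Here $z$ may depend on both $x$ and $\theta$ in any way.

We compare the defect with a classical quantity. The Hellinger distance $h$ is given by $h^2(\theta,\eta):=1-\sum_a\sqrt{\theta(a)\eta(a)}$. Let $\rho_\delta(m)$ be the least integer $r\ge1$ for which some $\hat\theta:X^m\to\Theta$ satisfies

$$\theta^m\{m\,h^2(\hat\theta,\theta)\le r\}\ge1-\delta\qquad\text{for all }\theta\in\Theta .$$

This is the sample size times the minimax squared error at confidence $1-\delta$.

Let $D$ be Kullback–Leibler divergence, in nats. An experiment is *regular* if $D(\theta\|\eta)\le Bh^2(\theta,\eta)$ for all $\theta,\eta\in\Theta$, a standard condition in minimax theory [23]. It is *bounded* if $\theta(a)\le B\eta(a)$ for all $\theta,\eta,a$. A bounded experiment is regular with $8B$ in place of $B$. Neither condition involves smoothness or a parametrization. Finally, the two-part description lengths are

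$$\mathrm{DL}_\eta(x):=K(\eta)-\log P_\eta(x),\qquad \mathrm{DL}(x):=\min_{\eta\in\Theta}\mathrm{DL}_\eta(x).$$

**THEOREM 1** (Separation theorem). *There is a computable point estimator $E$ such that, in every regular experiment and for every $\theta$, with $P_\theta$-probability at least $1-2\delta$,*

$$\Delta(E(x))\lesssim\rho_\delta(n)\qquad\text{and}\qquad \mathrm{DL}_{E(x)}(x)-K(x)\lesssim\rho_\delta(n).\tag{1}$$

Apart from the constant and the confidence level, the first bound cannot be improved in any experiment, even by a noncomputable statistic.

**THEOREM 2.** *The following hold in every experiment.*

(a) *Let $T$ be any string-valued function on $X^n$, and let $s\ge0$. Suppose that, for every $\theta$, we have $K(T(x)\mid\theta)+I(\theta:x\mid T(x))\le s$ with $P_\theta$-probability at least $1-\delta$. Then $\rho_{2\delta}(n)\lesssim s$.*

(b) $\rho_{2\delta}(2n)\lesssim\sigma_\delta$.

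One might still hope to extract, say, half of the information with almost no noise. The next theorem shows that in the worst case almost nothing can be extracted in this way.

**THEOREM 3** (Inseparability theorem). *There are constants $k\in\mathbb N$ and $c>0$ such that every bounded experiment has a parameter value $\theta$ for which, with $P_\theta$-probability at least $1-\delta$,*

$$I(\theta:x)\ge^+c\,\rho_\delta(kn)\tag{2}$$

*and, simultaneously for all strings $z$,*

$$K(z)\lesssim K(z\mid x)+K(z\mid\theta).\tag{3}$$

At this $\theta$, a computable statistic that keeps $N$ bits of noise contains only $O(N+1)$ bits altogether.

Now let $\mathcal M$ be a set of densities with respect to a probability measure. We call it a *computable model* if it comes with an algorithm that produces, for each $n$, an experiment $(n,\Theta_n)$ of the following kind. Its letters are the cells of a finite partition of the observation space, and $\Theta_n$, viewed as a set of histograms, is within Hausdorff distance $1/n$ of $\mathcal M$ in the metric $h$. (Thus $\mathcal M$ is totally bounded.) This rounding changes the law of the sample by at most $\sqrt{2/n}$ in total variation. Conditioning on the experiment now amounts to conditioning on $n$, as in [22].

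The model is *regular* or *bounded* if all its experiments are, with the same $B$. It is *separable* if, for every $\delta$, the number $\sigma_\delta$ is bounded in $n$. It has *finite doubling dimension* if each Hellinger ball in $\mathcal M$ is covered by a bounded number of balls of half the radius. In statements about a model, constants may depend on the model.

**COROLLARY 1.** *A regular computable model is separable if and only if it has finite doubling dimension. The "if" part needs no regularity, and in that case the estimator $E$ makes both left-hand sides in (1) at most a constant, with probability at least $1-2\delta$.*

The "if" part covers the full Bernoulli model, endpoints included.

**COROLLARY 2.** *Let a bounded computable model have Hellinger $\varepsilon$-entropy of order $\varepsilon^{-p}$, where $p>0$. Put $d_n:=n^{p/(p+2)}$.*

(a) *For every $\theta\in\Theta_n$, we have $I(\theta:x)\lesssim d_n$ with probability at least $1-\delta$.*

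(b) *The number $\sigma_\delta$ is of order $d_n$.*

(c) *For some $\theta\in\Theta_n$, both $I(\theta:x)\ge^+cd_n$ and (3) hold with probability at least $1-\delta$.*

Take, for instance, the 1-Lipschitz densities on $[0,1]$. A sample holds at most about $n^{1/3}$ bits of information about the density. For some densities it does hold that many, and still a computable statistic with $O(\log n)$ bits of noise retains only $O(\log n)$ of them.

## 2. CONNECTIONS WITH THE MINIMUM DESCRIPTION LENGTH PRINCIPLE

Vovk judged an estimator $E$ by whether $\mathrm{DL}_{E(x)}(x)$ is close to $\mathrm{DL}(x)$. He constructed computable estimators that come within a constant for the Bernoulli model [22] and for two one-parameter Gaussian families [21]. When arbitrary hypotheses are allowed, optimal two-part descriptions of least complexity cannot be computed [8]. What happens between these extremes?

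Since $K(x)\le^+\mathrm{DL}(x)$, Theorem 1 shows that insisting on computability costs $O(\rho_\delta(n))$ bits. In bounded experiments this is the true order of the cost, up to the confidence level and a doubling of the sample.

**THEOREM 4.** *Let $E$ be any computable point estimator. Suppose that in a bounded experiment, for some $s\ge0$,*

$$P_\theta\{\mathrm{DL}_{E(x)}(x)\le\mathrm{DL}(x)+s\}\ge1-\delta\qquad\text{for all }\theta.\tag{4}$$

*Then $\rho_{4\delta}(2n)\lesssim s$, with a constant that may depend on the program for $E$.*

**COROLLARY 3.** *A bounded computable model has finite doubling dimension if and only if, for every $\delta$, some computable point estimator satisfies (4) with $s$ independent of $n$.*

Barron and Cover [3] bounded the Hellinger error of an estimator by the redundancy of a two-part code. That redundancy includes the whole description of the parameter, and is about $\frac12\log n$ in the Bernoulli model. Theorem 4 involves only the excess over the ideal code.

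Boundedness is needed in Theorem 4. Let $\Theta$ consist of the uniform distributions on the subspaces of $\mathbb F_2^{2n+3}$, and let $E(x)$ be the span of the sample. Given $E(x)=\eta$, the sample is uniform on a set containing at least a quarter of all $n$-tuples from $\eta$. By symmetry of information, $\mathrm{DL}_{E(x)}(x)\le^+K(x)$ with probability at least $1-\delta$. But any $2n$ observations lie in at least seven hyperplanes, all equally likely, so $\rho_{1/2}(2n)$ is of order $n$. By Theorem 2, $\sigma_\delta$ grows at least linearly. Thus in general an optimal code length does not certify separation, which is why we started from the defect.

Some hypothesis is also needed for the "only if" part of Corollary 1. For $1\le j\le i$, let $\theta_{ij}$ give mass $2^{-i}$ to the letter $(i,j)$ and the remaining mass to the letter $0$. This model has infinite doubling dimension. Yet the statistic that reports the nonzero letter in the sample, if there is one, has bounded defect.

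Our results have three limitations. The upper bounds hold with high probability, whereas Theorem 2 of [22] holds for all data. The estimator is found by exhaustive search. The lower bounds concern the least favorable $\theta$, which may depend on $n$.

## 3. CONNECTIONS WITH THE THEORY OF COMMON INFORMATION

Gács and Körner [7] discovered that the mutual information of two strings need not be embodied in any third string. Romashchenko [18] obtained inequalities of the form (3), with logarithmic precision, for particular families of pairs. Razenshteyn [17] derived such results from hypercontractivity, and Matveev and Romashchenko [15] use spectral methods. These works start from a joint distribution with a product structure or with known expansion.

In Theorem 3 the set $\Theta$ has no such structure and no prior is given. The main step, Lemma 4, shows that every sufficiently rich part of a bounded model *supports* a diffuse prior under which parameter and sample form a hypercontractive pair. It uses two known ideas. One is the link between strong data-processing inequalities and extrema of entropy differences [1]. The other is the combination of such inequalities with reverse hypercontractivity [14, 16].

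Approximately sufficient statistics are studied in [2, 9], where the cost is the size of the whole statistic rather than its noise. For a Gaussian mean with a Gaussian prior, the Shannon-theoretic trade-off is known exactly [5]. Having little noise is also close to list replicability, for which [6] gives bounds in the case of several coins.

Without regularity, $\sigma_\delta$ can still be described in statistical terms, with prediction in place of estimation. A *predictor* is a function $Q(y\mid x)\ge0$ on $X^n\times X^n$ with $\sum_yQ(y\mid x)\le1$. Two samples are *$s$-twins* under $\theta$ if each predicts the other almost as well as $\theta$ does:

$$Q(y\mid x)\ge2^{-s}P_\theta(y),\qquad Q(x\mid y)\ge2^{-s}P_\theta(x).$$

Let $\tau_\delta$ be the least integer $s\ge0$ for which some predictor has the following property: for every $\theta$, with $P_\theta$-probability at least $1-\delta$, the set of $s$-twins of $x$ has $P_\theta$-measure at least $2^{-s}$.

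**THEOREM 5.** *In every experiment,*

$$\tau_{2\delta}\lesssim\sigma_\delta,\qquad \sigma_{2\delta}\lesssim\tau_\delta+\log\log(2|\Theta|).$$

This is a statistical relative of Romashchenko's criterion for triples of strings [19], and its proof uses Poisson matching as in [12].

Let $R_n$ be the minimax value of $\mathbf E_\theta D(\theta\|\hat p(x))$ over all rules $\hat p$ that map samples to distributions on $X$. The defect always lies between the two usual minimax risks, in the following sense.

**COROLLARY 4.** *In every experiment, $\rho_{2\delta}(2n)\lesssim\sigma_\delta\lesssim nR_n+\log\log(2|\Theta|)$.*

## 4. PROOFS

### 4.1. *Preliminaries*

We use Kraft's inequality, the coding theorem, and the symmetry of information $K(a,b)=^+K(a)+K(b\mid a,K(a))$; see [13]. A *subprobability* is a nonnegative function with sum at most 1. For a subprobability $Q$ on $X^n$ we have $\mathbf E_\theta(Q/P_\theta)\le1$, and hence

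$$P_\theta\{Q(x)\ge2^uP_\theta(x)\}\le2^{-u},\qquad \mathbf E_\theta\ln^+(P_\theta/Q)\le D(P_\theta\|Q)+1.\tag{5}$$

Suppose each member of $V\subseteq\Theta$ can be identified from $m$ observations with error probability at most $1/2$. Then Fano's inequality gives, for any distribution $\xi$,

$$\ln|V|\le2\ln2+2m\max_{\theta\in V}D(\theta\|\xi).\tag{6}$$

In a bounded experiment we ignore letters of probability zero. For $\chi^2(\theta\|\eta):=\sum_a(\theta(a)-\eta(a))^2/\eta(a)$ we then have

$$D\le\chi^2,\qquad 2h^2\le\chi^2\le8Bh^2.\tag{7}$$

Call $z$ an *$s$-witness* for $(\theta,x)$ if

$$K(z\mid\theta)\le s\qquad\text{and}\qquad 2^{-K(x\mid z)}\ge2^{-s}P_\theta(x).$$

We have $I(\theta:x\mid z)\ge^+0$ and $K(x\mid\theta,z)\le^+-\log P_\theta(x)$. Therefore $K(z\mid\theta)+I(\theta:x\mid z)\le s$ implies that $z$ is an $(s+O(1))$-witness. If $\Delta(z)\le s$, then also $K(z\mid x)\le^+s$.

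Let $t\ge1$ be an integer. A subprobability $Q$ *$t$-overlaps* $\theta$ if $\sum_x\min(P_\theta(x),Q(x))\ge2^{-t}$. A subset of $\Theta$ is *$t$-sparse* if $nh^2\ge2t+2$ for every two distinct members.

**LEMMA 1.** (a) *$Q$ $t$-overlaps fewer than $2^{t+1}$ members of a $t$-sparse set.*

(b) *If $Q$ does not $t$-overlap $\theta$, then $P_\theta\{Q(x)\ge2^{-s}P_\theta(x)\}\le2^{s-t}$ for all $s\ge0$.*

*Proof.* Suppose $Q$ $t$-overlaps $2^{t+1}$ members $\theta_i$ of a $t$-sparse set, and put $f_i:=\min(P_{\theta_i},Q)$. Pointwise,

$$Q\ge\max_if_i\ge\sum_if_i-\sum_{i<j}\min(f_i,f_j)\ge\sum_if_i-\sum_{i<j}\sqrt{P_{\theta_i}P_{\theta_j}}.$$

Sum over $x$ and use $\sum_x\sqrt{P_\theta P_\eta}=(1-h^2)^n\le e^{-nh^2}$. This gives $1\ge2-2^{2t+1}e^{-2t-2}>1$, a contradiction. For (b), note that $P_\theta\le2^s\min(P_\theta,Q)$ on the event in question. ∎

We recall the tests of Le Cam and Birgé ([11, Section 16.4], [4]), applied to two Hellinger balls. For distinct $\eta,\xi\in\Theta$ there is a nonrandomized test, based on $x$, that declares one of them to *beat* the other. If $h(\theta,\eta)\le h(\eta,\xi)/4$, then

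$$P_\theta\{\xi\text{ beats }\eta\}\le2\exp(-nh^2(\eta,\xi)/4),\tag{8}$$

and the same holds with $\eta$ and $\xi$ interchanged. The *winner* of a set $L\subseteq\Theta$ is a member that minimizes the largest distance to a member beating it (zero if there is none). If $\eta\in L$ is beaten by no member farther than $R$ from it, then the winner is within $R$ of $\eta$, because one of the two beats the other unless they coincide.

An *$\varepsilon$-cluster* is a set whose pairwise distances lie in $[\varepsilon,4\varepsilon]$. A maximal $\varepsilon$-separated subset of a ball of radius $2\varepsilon$ is an $\varepsilon$-cluster, and the balls of radius $\varepsilon$ around its points cover that ball. The next lemma is the Le Cam–Birgé bound in the form we need.

**LEMMA 2.** *If every $\varepsilon$-cluster $V\subseteq\Theta$ with $n\varepsilon^2\ge u$ satisfies $\ln|V|\le n\varepsilon^2/8$, then $\rho_\delta(n)\lesssim u$.*

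*Proof.* We may assume that $u$ exceeds a large constant. Put $\varepsilon_0:=\sqrt{u/n}$, and let $S\subseteq\Theta$ be a maximal set with pairwise distances greater than $2\varepsilon_0$. By repeated halving, a ball of radius $2^{j+1}\varepsilon_0$ is covered by at most $\exp(\sum_{i=0}^j4^iu/8)\le\exp(4^ju/6)$ balls of radius $\varepsilon_0$. Each of these contains at most one point of $S$.

Take $\eta\in S$ within $2\varepsilon_0$ of $\theta$. By (8), the probability that $\eta$ is beaten by a point of $S$ farther than $8\varepsilon_0$ from it is at most

$$\sum_{j\ge3}2\exp(4^ju/6-4^ju/4)\le\delta.$$

Outside this event the winner of $S$ is within $10\varepsilon_0$ of $\theta$. ∎

### 4.2. *Proof of Theorem* 1

Call an integer $s\ge0$ *feasible* if there are a point estimator $E$ and sets $S_\theta\subseteq\Theta$ of size at most $2^s$ such that

$$P_\theta\{E(x)\in S_\theta,\ P_{E(x)}(x)\ge2^{-s}P_\theta(x)\}\ge1-3\delta/2\qquad\text{for all }\theta.\tag{9}$$

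Feasibility is decidable, and maximum likelihood shows that $\lceil\log|\Theta|\rceil$ is feasible. Our algorithm finds the least feasible $s$ and uses the first $E$ and $(S_\theta)$ that satisfy (9).

Put $\eta:=E(x)$. On the event in (9),

$$K(\eta\mid x)\le^+0,\qquad K(\eta\mid\theta)\le^+s,\qquad K(x\mid\eta)\le^+-\log P_\theta(x)+s.$$

By (5) and a union bound, with probability at least $1-\delta/2$ all $\xi\in S_\theta$ satisfy

$$K(x\mid\theta,\xi,K(\xi))\ge-\log P_\theta(x)-s-\log(2/\delta).$$

When both events occur, $\Delta(\eta)\le^+3s$ and

$$K(x)=^+K(\eta)+K(x\mid\eta,K(\eta))\ge^+K(\eta)-\log P_\theta(x)-s\ge\mathrm{DL}_\eta(x)-2s.$$

It remains to find a feasible $s\lesssim r:=\rho_\delta(n)$. Let $\hat\theta$ attain $r$, put $\varepsilon:=\sqrt{r/n}$, and let $S\subseteq\Theta$ be a maximal set with pairwise distances greater than $2\varepsilon$. Let $S_\theta$ consist of the points of $S$ within $4\varepsilon$ of $\theta$. Its members can be identified by means of $\hat\theta$, so (6) with $\xi=\theta$ gives $\ln|S_\theta|\le2\ln2+32Br$.

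Let $E(x)$ maximize the likelihood among the points of $S$ within $3\varepsilon$ of $\hat\theta(x)$. Fix $\xi\in S$ within $2\varepsilon$ of $\theta$. With probability at least $1-\delta$ we have $h(\hat\theta,\theta)\le\varepsilon$, and then $E(x)\in S_\theta$ and $P_{E(x)}(x)\ge P_\xi(x)$. By (5) and Markov's inequality,

$$\ln\bigl(P_\theta(x)/P_\xi(x)\bigr)\le2(4Br+1)/\delta$$

with probability at least $1-\delta/2$. Hence (9) holds for some $s\lesssim r$. ∎

### 4.3. *Proof of Theorem* 2

In part (b) put $s:=\sigma_\delta$. After increasing $s$ by a constant and rounding up, we may assume in both parts that an $s$-witness $z$ exists with probability at least $1-\delta$. In (a) this witness is $T(x)$, and in (b) it satisfies $K(z\mid x)\le s$.

Put $t:=2s+\lceil\log(2/\delta)\rceil$ and $R:=4\sqrt{(2t+2)/n}$. For each string $z$, let $\Theta^z$ be the set of parameters $t$-overlapped by $2^{-K(\cdot\mid z)}$, and let $L_z$ be a maximal $t$-sparse subset of $\Theta^z$. By Lemma 1(a), $|L_z|<2^{t+1}$.

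Fix $\theta$. At most $2^s$ strings have $K(z\mid\theta)\le s$. By Lemma 1(b), the probability that some $z$ with $\theta\notin\Theta^z$ is an $s$-witness is at most $2^{2s-t}\le\delta/2$. For each $z$ with $\theta\in\Theta^z$, choose $\eta_z\in L_z$ within $R/4$ of $\theta$.

For (a), output the winner of $L_{T(x)}$, or any point if this set is empty. Consider the at most $2^s$ strings $z$ with $K(z\mid\theta)\le s$ and $\theta\in\Theta^z$; this collection does not depend on $x$. By (8), the probability that for one of them $\eta_z$ is beaten by a member of $L_z$ farther than $R$ from it is at most

$$2^s\cdot2^{t+1}\cdot2e^{-8t-8}\le\delta/2.\tag{10}$$

So the output is within $5R/4$ of $\theta$ with probability at least $1-2\delta$, and $nR^2\lesssim s$.

For (b), use the first $n$ observations to form $L:=\bigcup\{L_z:K(z\mid x)\le s\}$. It has fewer than $2^{s+t+1}$ members, and with probability at least $1-3\delta/2$ one of them is within $R/4$ of $\theta$. Use the other $n$ observations to choose the winner of $L$. The bound (10) applies again. ∎

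### 4.4. *Proof of Theorem* 3

The first lemma is a case of reverse hypercontractivity [16]; we include a short proof. For a channel $W$ on $X$, let $W^nf(x)$ be the mean of $f$ after the letters of $x$ have passed independently through $W$.

**LEMMA 3.** *Let $0<\alpha<1$. Suppose $W$ maps the distribution $\theta'$ to $\theta$, and $W(b\mid a)\ge\alpha\theta(b)$ for all $a,b$. Then, for $f\ge0$ on $X^n$,*

$$\mathbf E_{\theta'}\ln W^nf\ge\ln\|f\|,\qquad\text{where }\|f\|:=(\mathbf E_\theta f^\alpha)^{1/\alpha}.$$

*Proof.* By a limiting argument we may take $f>0$. For $u>0$,

$$\ln(\alpha+(1-\alpha)u)\ge(u^\alpha-1)/\alpha-\alpha(u-1).\tag{11}$$

Indeed, the difference of the two sides vanishes at $u=1$ and has derivative

$$\frac{1-\alpha}{\alpha+(1-\alpha)u}+\alpha-u^{\alpha-1}.$$

For $u\ge1$ this is at least $(1-\alpha)/u+\alpha-u^{\alpha-1}\ge0$. For $u\le1$ it is at most $\alpha(1-u^{\alpha-1})\le0$, since $\alpha+(1-\alpha)u\ge u^{1-\alpha}$. Both steps use the inequality of arithmetic and geometric means.

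Let $n=1$ and normalize $\mathbf E_\theta f=1$. Write $W=\alpha\theta+(1-\alpha)W'$, where $W'$ is again a channel mapping $\theta'$ to $\theta$. By Jensen's inequality and (11),

$$\mathbf E_{\theta'}\ln Wf\ge\mathbf E_\theta\ln(\alpha+(1-\alpha)f)\ge(\mathbf E_\theta f^\alpha-1)/\alpha\ge\ln\|f\|.$$

For $n>1$, fix the first input letter $a$. By induction and the concavity of $\|\cdot\|$ on positive functions, the conditional mean of $\ln W^nf$ is at least

$$\ln\Bigl\|\sum_bW(b\mid a)f(b,\cdot)\Bigr\|\ge\ln\sum_bW(b\mid a)\,\|f(b,\cdot)\|.$$

Now average over $a$ and apply the case $n=1$. ∎

For a prior $\pi$, write $P_\pi:=\sum_\theta\pi(\theta)P_\theta$. Put $q:=2B^2$.

**LEMMA 4.** *Let $V$ be an $\varepsilon$-cluster in a bounded experiment, and let $v:=n\varepsilon^2$. There is a prior $\pi$ on $V$ such that $\max\pi\le e^{1024Bv}/|V|$ and*

$$\sum_\theta\pi(\theta)P_\theta(G)^{2q}\le P_\pi(G)^2\qquad\text{for all }G\subseteq X^n.$$

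*Proof.* We first represent $V$ as a noisy image of a sharper model. Fix $\mu\in V$, put $\beta:=1/(2B)$, and for $\theta\in V$ let

$$\theta':=(\theta-\beta\mu)/(1-\beta).$$

This is a strictly positive distribution, which need not belong to $\Theta$. Let $P'_\theta:=(\theta')^n$, with mixtures $P'_\nu$. Since $\theta'-\mu=(\theta-\mu)/(1-\beta)$, (7) gives

$$D(P'_\theta\|P_\mu)\le4n\chi^2(\theta\|\mu)\le512Bv.\tag{12}$$

Let $H$ be Shannon entropy in nats, and let $\pi$ maximize

$$F(\nu):=2D(P'_\nu\|P_\mu)+H(\nu)$$

over all priors $\nu$ on $V$. The first term is smooth on the closed simplex, while $H$ has infinite inward slope at the boundary. So $\pi$ is an interior point, and stationarity gives

$$2\mathbf E_{\theta'}\ln(P'_\pi/P_\mu)-\ln\pi(\theta)=F(\pi)\qquad\text{for all }\theta\in V.\tag{13}$$

(The left-hand side does not depend on $\theta$, and its $\pi$-average is $F(\pi)$.) Comparison with the uniform prior shows that $F(\pi)\ge\ln|V|$. The expectation in (13) is at most $D(P'_\theta\|P_\mu)$. Together with (12), this proves the bound on $\max\pi$.

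Averaging (13) over an arbitrary prior $\nu$ yields

$$2D(P'_\nu\|P'_\pi)-D(\nu\|\pi)=F(\nu)-F(\pi)\le0.$$

Let $g>0$ be a function on $X^n$, with mean $\bar g$ under $P'_\pi$. The variational formula for divergence gives

$$2\sum_\theta\nu(\theta)\mathbf E_{\theta'}\ln g\le2D(P'_\nu\|P'_\pi)+2\ln\bar g\le D(\nu\|\pi)+2\ln\bar g.$$

Choosing $\nu(\theta)$ proportional to $\pi(\theta)\exp(2\mathbf E_{\theta'}\ln g)$, we obtain

$$\sum_\theta\pi(\theta)\exp(2\mathbf E_{\theta'}\ln g)\le\bar g^{\,2}.\tag{14}$$

Let $W$ replace its input, with probability $\beta$, by a letter drawn from $\mu$. This single channel maps every $\theta'$ to $\theta$, and $W(b\mid a)\ge\beta\mu(b)\ge\theta(b)/q$. For nonempty $G$ take $g:=W^n\mathbf 1_G$. Then $\bar g=P_\pi(G)$, and Lemma 3 with $\alpha=1/q$ gives $\mathbf E_{\theta'}\ln g\ge q\ln P_\theta(G)$. Substitution in (14) completes the proof. ∎

We now prove the theorem. Put $k:=8(1024B+2)$, let the integer $C_0$ be the constant in Lemma 2, and let $t$ be the largest integer with

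$$C_0\bigl(k(2t+2)+1\bigr)<\rho_\delta(kn).$$

It is computable from the experiment, since all Hellinger distances are algebraic numbers. If $t$ is below a given constant, then (2) is trivial and (3) holds for the first element of $\Theta$. So assume that $t$ is large.

Lemma 2, applied to sample size $kn$, yields an $\varepsilon$-cluster $V$ with $v=n\varepsilon^2\ge2t+2$ and $\ln|V|>kv/8$. The prior of Lemma 4 then has weights at most $e^{-2v}$. Changing each weight by a factor of at most 2, we obtain a rational prior $\pi$ with $t$-sparse support such that

$$\max\pi\le2^{-2t},\qquad\sum_\theta\pi(\theta)P_\theta(G)^{2q}\le8P_\pi(G)^2\quad\text{for all }G.\tag{15}$$

These properties are decidable. We take the first rational prior that has them, so that $\pi$ is computable from the experiment. Draw $\theta$ from $\pi$ and then $x$ from $P_\theta$.

Apply Lemma 1 to $Q=2^{-K(\cdot)}$. Except with probability $2^{t+1}2^{-2t}+2^{-t/2}\le\delta/2$, we have $2^{-K(x)}<2^{-t/2}P_\theta(x)$. Then $I(\theta:x)\ge^+t/2$, which gives (2).

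For a string $z$ and an integer $u\ge1$, let

$$A:=\{\theta:K(z\mid\theta)\le u\},\qquad G:=\{x:K(z\mid x)\le u\}.$$

Both $\sum_\theta\pi(\theta)2^{-K(z\mid\theta)}$ and $\sum_xP_\pi(x)2^{-K(z\mid x)}$ are lower semicomputable subprobabilities in $z$. By the coding theorem, $\pi(A)$ and $P_\pi(G)$ are therefore $O(2^{u-K(z)})$. Hölder's inequality and (15) give

$$\Pr\{\theta\in A,\ x\in G\}\le\pi(A)^{1-1/(2q)}\bigl(8P_\pi(G)^2\bigr)^{1/(2q)}\le C\,2^{(u-K(z))(1+1/(2q))}.$$

If $K(z)\ge(4q+1)u+w$, the right-hand side is at most $C\,2^{-K(z)-u-w/(2q)}$. The sum over all such $z$ and $u$ is at most $\delta/2$ when $w$ is a large constant. Outside an event of that probability, all $z$ satisfy

$$K(z)<(4q+1)\max\{K(z\mid x),K(z\mid\theta),1\}+w.$$

Thus (2) and (3) hold together with probability at least $1-\delta$ on average over $\pi$, and hence for some $\theta$. ∎

### 4.5. *Proof of Theorem* 4

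We use two published inequalities.

*Concentration* (Klein and Rio [10, Theorems 1.1 and 1.2]). Let $x_1,\dots,x_n$ be i.i.d., and let $Z=\max_g\sum_ig(x_i)$, where $g$ ranges over finitely many functions with mean zero, $|g|\le b$ and $n\operatorname{Var}g\le w$. Then

$$\Pr\{|Z-\mathbf EZ|\ge u\}\le2\exp\Bigl(-\frac{u^2}{2w+4b\,\mathbf EZ+3bu}\Bigr).\tag{16}$$

*Sudakov minoration for signs* (Talagrand [20, Section 5.3]). Suppose $M$ vectors $t\in[-b,b]^n$ have pairwise Euclidean distances at least $a$, and $e_1,\dots,e_n$ are independent uniform signs. Then, for an absolute constant $c_0>0$,

$$\mathbf E\max_t\sum_ie_it_i\ge c_0\min\bigl(a\sqrt{\ln M},\,a^2/b\bigr).\tag{17}$$

**LEMMA 5.** *There are positive constants $\kappa\le1/8$, $c$ and $v_0$ with the following property. In a bounded experiment, let $V$ be an $\varepsilon$-cluster of size $\lceil e^{\kappa v}\rceil$, where $v=n\varepsilon^2\ge v_0$. Fix $\mu\in V$ and $\eta\in\Theta$, and put*

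$$U_\theta:=\ln(P_\theta/P_\mu)-\mathbf E_\eta\ln(P_\theta/P_\mu),\qquad Z:=\max_{\theta\in V}U_\theta.$$

*Then $P_\eta\{U_\theta>\kappa v\}\le e^{-cv}$ for each $\theta\in V$, and $P_\eta\{Z\le3\kappa v\}\le e^{-cv}$.*

*Proof.* Below, $c_1,c_2,\dots$ are positive and depend only on $B$. We choose $\kappa$ small and then $v_0$ large.

For distinct $\theta,\xi\in V$, the variance of $\ln(\theta/\xi)$ under $\eta$ is within a constant factor of $\varepsilon^2$. Indeed, variances under $\eta$ and $\xi$ agree within a factor $B$, the logarithm is bi-Lipschitz on $[1/B,B]$, and $\operatorname{Var}_\xi(\theta/\xi)=\chi^2(\theta\|\xi)$, to which (7) applies. The first claim now follows from (16) for a single function.

For the second claim we bound $\mathbf E_\eta Z$ from below. Let $x,y$ be independent samples from $\eta$. Form a third sample by taking $x_i$ when $e_i=1$ and $y_i$ otherwise. It has distribution $P_\eta$, and on it $U_\theta$ equals $o_\theta+\sum_ie_it_{\theta i}$, where

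$$o_\theta:=\tfrac12\bigl(U_\theta(x)+U_\theta(y)\bigr),\qquad t_{\theta i}:=\tfrac12\Bigl(\ln\frac{\theta(x_i)}{\mu(x_i)}-\ln\frac{\theta(y_i)}{\mu(y_i)}\Bigr).$$

By the inequalities of Chebyshev and Markov, with probability at least $3/4$ at least half of the $\theta\in V$ have $o_\theta\ge-\kappa v$.

For $\theta\ne\xi$, the squared distance between $t_\theta$ and $t_\xi$ is a sum of independent bounded nonnegative terms with total mean at least $2c_1v$. By Chernoff's bound it is below $c_1v$ with probability at most $e^{-c_2v}$. If $\kappa<c_2/4$, all these squared distances are at least $c_1v$ with probability at least $3/4$.

When both events occur, apply (17) to the $\theta$ with $o_\theta\ge-\kappa v$. The mean of $Z$ over the signs is then at least $(c_3\sqrt\kappa-\kappa)v$. Since always $Z\ge U_\mu=0$, we get

$$\mathbf E_\eta Z\ge\tfrac12(c_3\sqrt\kappa-\kappa)v\ge6\kappa v$$

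for small $\kappa$. Now apply (16) with $u=\frac12\mathbf E_\eta Z$. ∎

To prove the theorem, we first remove complexities from (4). Put $w_\theta(\eta):=P_\theta\{E(x)=\eta\}$, and let $t\ge0$ be the least integer such that, for all $\theta$,

$$P_\theta\{P_\theta(x)\le2^tw_\theta(E(x))P_{E(x)}(x)\}\ge1-3\delta/2.\tag{18}$$

We claim that $t\le^+s$. If $t>0$, take the first $\theta$ for which (18) fails with $t-1$ in place of $t$. It is computable from the experiment, so $\mathrm{DL}(x)\le^+-\log P_\theta(x)$. By Kraft's inequality, $2^{-K(E(x))}\le(2/\delta)w_\theta(E(x))$ with probability at least $1-\delta/2$. Together with (4), this shows that (18) holds for this $\theta$ with exponent $s+O(1)$. The claim follows.

Fix a value $\eta$ of $E$, and let $Q_\theta$ be $P_\theta$ conditioned on $E(x)=\eta$. Put

$$G_\theta:=\{x:E(x)=\eta,\ Q_\theta(x)\le2^tP_\eta(x)\},\qquad\Theta(\eta):=\{\theta:Q_\theta(G_\theta)\ge1/2\}.$$

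By (18), $\theta\in\Theta(E(x))$ with $P_\theta$-probability at least $1-3\delta$. It suffices to show that every $\Theta(\eta)$ satisfies the hypothesis of Lemma 2 with $u\lesssim t$. We can then estimate $\theta$ within $\Theta(E(x))$ from $n$ further observations.

Suppose, to the contrary, that $\Theta(\eta)$ contains an $\varepsilon$-cluster with more than $e^{v/8}$ members, where $v=n\varepsilon^2$ is at least a large multiple of $t+1$. Then $e^{-cv}<2^{-t-2}$. Pass to a subset $V$ of size $\lceil e^{\kappa v}\rceil$, and use the notation of Lemma 5. On the set $\{E(x)=\eta\}$ we have

$$\ln(Q_\theta/Q_\mu)=U_\theta-a_\theta$$

for some numbers $a_\theta$. Note also that a subset of $G_\theta$ of $Q_\theta$-measure at least $1/4$ has $P_\eta$-measure at least $2^{-t-2}>e^{-cv}$.

By Markov's inequality, $G_\theta\cap\{Q_\mu\le4Q_\theta\}$ is such a subset. By Lemma 5 it contains a point with $U_\theta\le\kappa v$. Hence $a_\theta\le\kappa v+\ln4$ for every $\theta\in V$.

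Likewise, $G_\mu\cap\{\sum_{\theta\in V}Q_\theta\le4|V|Q_\mu\}$ has $Q_\mu$-measure at least $1/4$, and so has $P_\eta$-measure greater than $e^{-cv}$. On this set

$$Z\le\ln(4|V|)+\kappa v+\ln4\le3\kappa v.$$

This contradicts Lemma 5. ∎

### 4.6. *Proof of Theorem* 5

For the first inequality, take an integer $s=\sigma_\delta+O(1)$ and the predictor

$$Q(y\mid x):=\sum_z2^{-K(z\mid x)-K(y\mid z)}.$$

Fix $\theta$. To each $x$ outside a set of probability at most $\delta$ we can assign an $s$-witness $z$ with $K(z\mid x)\le s$. Samples assigned the same witness are $2s$-twins. There are at most $2^s$ witnesses, so those assigned with probability below $\delta2^{-s}$ account for probability at most $\delta$. Hence $\tau_{2\delta}\le2s+\lceil\log(1/\delta)\rceil$.

For the second inequality, let $Q$ attain $s:=\tau_\delta$. Put $\Lambda:=3\lceil\log(8|\Theta|/\delta)\rceil$ and $m:=\Lambda4^s$. Take a Poisson process on $X^n\times[0,\infty)$ with unit intensity on each half-line. Define lists of its points by

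$$Z_\theta:=\{(y,u):u\le\Lambda2^sP_\theta(y)\},\qquad Z_x:=\{(y,u):u\le mQ(y\mid x)\}.$$

The size of each list is Poisson with mean at most $m$, so it exceeds $2m$ with probability at most $e^{-\Lambda/3}$.

Suppose the twins of $x$ under $\theta$ have measure at least $2^{-s}$. Then, except with probability at most $e^{-\Lambda}$, some point $z=(y,u)$ of $Z_\theta$ has a twin of $x$ as its first coordinate. Such a point lies in $Z_x$, and $Q_z:=Q(\cdot\mid y)$ satisfies $Q_z(x)\ge2^{-s}P_\theta(x)$.

Discard the lists longer than $2m$, and round each $Q_z$ down to rational values, losing at most a factor 2. Each pair $(\theta,x)$ as above fails with probability at most $3e^{-\Lambda/3}\le\delta/(2|\Theta|)$. Average over $x$ under $P_\theta$ and sum over $\theta$. We find one realization in which, for every $\theta$, with probability at least $1-3\delta/2$ some $z\in Z_\theta\cap Z_x$ has $Q_z(x)\ge2^{-s-1}P_\theta(x)$.

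Thus there is a finite system of labels $z$, lists of size at most $2m$, and rational subprobabilities $Q_z$ with this decidable property. Given $s$, one such system can be found by search. In it, the label $z$ satisfies

$$K(z\mid x)+K(z\mid\theta)\lesssim\log m,\qquad K(x\mid z)+\log P_\theta(x)\lesssim s.$$

By (5), except with probability $\delta/2$,

$$K(x\mid\theta,z)\ge^+K(x\mid\theta)-K(z\mid\theta)\ge^+-\log P_\theta(x)-K(z\mid\theta).$$

Therefore $\Delta(z)\lesssim\log m\lesssim s+\log\log(2|\Theta|)$ with probability at least $1-2\delta$. ∎

### 4.7. *Proofs of the Corollaries*

*Corollaries 1 and 3.* Let $\mathcal M$ have finite doubling dimension. We may assume that $n$ is large. For $\varepsilon\ge4/n$, an $\varepsilon$-cluster in $\Theta_n$ gives an equally large subset of $\mathcal M$ with distances in $[\varepsilon/2,5\varepsilon]$, so its size is bounded. By Lemma 2, $\rho_\delta(n)$ is bounded.

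Repeat the construction in Subsection 4.2, but let $S$ be a maximal set with $nh^2>\delta/16$ for all pairs. A bounded number of halvings shows that $|S_\theta|$ is bounded. The point $\xi\in S$ nearest to $\theta$ satisfies

$$P_\theta\{P_\xi<P_\theta/4\}\le4\sum_x\bigl(\sqrt{P_\theta}-\sqrt{P_\xi}\bigr)^2\le8nh^2(\theta,\xi)\le\delta/2.$$

Hence a bounded $s$ is feasible. Since $\delta$ is arbitrary, finite dimension is sufficient in both corollaries.

Conversely, Theorem 2(b) or Theorem 4, with $\delta=1/8$, gives a constant $r$ such that $\rho_{1/2}(2n)\le r$ for every $\Theta_n$. Let $V$ be an $\varepsilon$-cluster in $\mathcal M$ with $\varepsilon\le1$, and take $n:=\lceil16r/\varepsilon^2\rceil$. The approximations in $\Theta_n$ to the points of $V$ have distances in $[\varepsilon/2,5\varepsilon]$. They can be identified from $2n$ observations with error probability at most $1/2$, because $\sqrt{r/(2n)}<\varepsilon/4$. By (6) and regularity, $\ln|V|\lesssim r$. So clusters have bounded size, and the doubling dimension is finite. ∎

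*Corollary 2.* For fixed $j\in\mathbb N$ and $\gamma\in(0,1/2]$, the number $\rho_\gamma(jn)$ for $\Theta_n$ is of order $d_n$, by the classical argument (cf. [23]). The upper bound follows from Lemma 2. For the lower bound, take a large constant $L$. The entropies at $\varepsilon$ and $L\varepsilon$ differ by at least $c\varepsilon^{-p}$, so some ball of radius $L\varepsilon$ contains $\exp(c\varepsilon^{-p})$ points that are $\varepsilon$-separated. By (6), their approximations cannot be identified when $\varepsilon$ is a small multiple of $n^{-1/(p+2)}$. Parts (b) and (c) now follow from Theorems 1–3.

For (a), a net of $\Theta_n$ of radius $\sqrt{\lceil d_n\rceil/n}$ supplies an $\eta$ with $K(\eta)\lesssim d_n$ and $D(P_\theta\|P_\eta)\lesssim d_n$. By (5), with probability at least $1-\delta$ we have both $K(x)+\log P_\theta(x)\lesssim d_n$ and $K(x\mid\theta)\ge^+-\log P_\theta(x)$. ∎

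*Corollary 4.* The lower bound is Theorem 2(b). For the upper bound, let $\hat p$ have risk at most $R_n+1/n$, and put $Q(\cdot\mid x):=\hat p(x)^n$. By (5) and Markov's inequality, there is an integer $s\ge1$ with $s\lesssim nR_n$ such that two independent samples fail to be $s$-twins with probability at most $\delta/4$. Hence, with probability at least $1-\delta/2$, the twins of $x$ have measure at least $1/2$. Thus $\tau_{\delta/2}\le s$, and Theorem 5 applies. ∎
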